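# Basins and Lifetimes of Homogeneous States in Genetic Algorithms with a State Dependent Fitness Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid gave a criterion for the local stability of a homogeneous state under the expected dynamics of a Simple Genetic Algorithm (GA) without mutation. We assume that his criterion holds with a fixed margin in a fixed neighborhood, in which fitness ratios are bounded. We prove stability bounds for the Markov chain itself, for every population size $n$, every string length $l$, and mutation probabilities up to a small constant over $l$. With one point crossover the basin of attraction has a radius bounded below independently of $l$, and the state survives for a time exponential in $n$. With uniform crossover the worst case radius is $l^{-\gamma^*+o(1)}$ for an explicit exponent $\gamma^*$. If the expected number of mutations per string tends to zero but is at least $1/n$, the logarithm of the worst case lifetime is $n^{o(1)}\max\{nl^{-\gamma^*},n^{1/(1+\gamma^*)}\}$. A strict economic equilibrium with a fixed payoff gap survives for $\exp(\Omega(\sqrt n))$ generations under every mask crossover, and the exponent $1/2$ cannot be raised for all gaps.

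## 1. Introduction

The GA introduced by Holland [13] has two exact descriptions. Vose and Liepins [16] gave a difference equation for its expected behavior, and Nix and Vose [15] gave the Markov chain of a finite population.

When a GA models a population of economic agents, the fitness of a string depends on the state of the population. Dawid [8] (see also [9]) computed the eigenvalues of the expected dynamics of such systems at the homogeneous states. He deduced stability criteria for one point and uniform crossover, and proved that every homogeneous strict equilibrium is locally asymptotically stable. Vose and Wright [17] independently obtained the criteria for state independent fitness.

These results concern an infinite population, zero mutation, and a neighborhood of unspecified size. For fixed $l$, continuity and large deviation arguments give persistence for a time exponential in $n$ (see [11] for results of this type). The constants then depend on $l$ in an uncontrolled way, although the system has dimension $2^l-1$.

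Bounds for long strings are known under other hypotheses. Cerf [5, 6] proves that the best fitness persists when the best string has on average more than one offspring untouched by crossover and mutation. For proportional selection and a fixed positive crossover probability, this condition fails sufficiently near a homogeneous state. Level based analysis [7] bounds the time needed to find an optimum, rather than the time for which it is kept. Altland et al. [1] study escape times under recombination for two loci. Global results cannot be expected in general: Weissman [18] has shown that in continuous time even constant fitness can produce stable polymorphisms and cycles.

In this paper we bound the basin and the lifetime of a state satisfying Dawid's criterion, uniformly in $l$. We assume the criterion with a margin and with bounded fitness ratios (condition (2) below), and a mutation probability $\mu\le a/l$ for a small constant $a$. Up to constants we obtain the following lower bounds.

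| Case | Radius of the basin | Logarithm of the lifetime |
|---|---|---|
| One point crossover | $1$ | $n$ |
| Uniform crossover, any $\gamma>\gamma^*$ | $l^{-\gamma}$ | $\max\{nl^{-\gamma},n^{1/(1+\gamma)}\}$ |
| Strict equilibrium, any mask crossover | $l^{-1}$ | $\max\{n/l,\sqrt n\}$ |

The three rows strengthen the stability assertions of Propositions 2, 3, and 4 of [8]. We also prove that the exponent $\gamma^*$, given in (11), is exact in the worst case. Thus the exponential lifetime known for fixed $l$ can fail for long strings, even at the unique optimum of a static problem.

Several of our tools come from earlier work. Weighted sums over a population are standard in drift analysis [10, 14]. Treating the fragments of a rare genome as a branching process goes back to population genetics [2, 3], and $\gamma^*$ is a Malthusian exponent in the sense of fragmentation theory [4]. The splitting and merging of sets in the proof of Proposition 1 is a weighted form of the ancestral recombination graph [12].

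## 2. The Markov model and the stability condition

Let $l\ge2$, and let $k$ be the string whose homogeneous state we study. We identify each string with the subset of $[l]=\{1,\dots,l\}$ on which it differs from $k$. Thus $k$ becomes $0=\emptyset$, and $|j|$ is the Hamming distance from $j$ to $k$. This relabeling commutes with crossover and mutation.

A state $\phi$ is a probability vector on the strings, and $e_j$ is the state concentrated on $j$. In state $\phi$ the string $j$ has fitness $f_j(\phi)>0$. Our stability bounds need no regularity of $f$, and our examples are smooth.

An offspring $X$ is produced by three independent random choices.

1. Two parents $I,J$ are drawn independently from the distribution $y_j=f_j(\phi)\phi_j/\sum_i f_i(\phi)\phi_i$.
2. A mask $A\subset[l]$ is drawn, and $Z=(I\cap A)\cup(J\setminus A)$.
3. A set $N$ is drawn which contains each position independently with probability $\mu$, and $X=Z\oplus N$ (symmetric difference).

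A *mask crossover* is any distribution of $A$ that is invariant under complementation. In one point and uniform crossover, $A$ is $\emptyset$ or $[l]$ with probability $1-\chi$, where $\chi\in(0,1]$. Otherwise $A$ is, respectively, a random side of one of the $l-1$ cuts chosen uniformly, or a uniformly random subset.

In the *expected dynamics*, $\phi^{t+1}$ is the distribution of $X$ in state $\phi^t$. In the *Markov chain*, $\Phi^{t+1}$ is the empirical distribution of $n$ independent offspring produced in state $\Phi^t$. These are the two models of [8].

We say that $A$ *splits* $j$ if $j\cap A$ and $j\setminus A$ are both nonempty. For $j\neq0$ let $\theta_j$ be the probability that $j$ is not split, and put $d(j)=\max j-\min j$. Then

$$\theta_j=1-\frac{\chi d(j)}{l-1}\quad\text{(one point)},\qquad \theta_j=1-\chi+\chi2^{1-|j|}\quad\text{(uniform)}.\tag{1}$$

By Proposition 1 of [8], for differentiable $f$ and $\mu=0$ the eigenvalues of the expected dynamics at $e_0$ are $0$ and the numbers $\theta_jf_j(e_0)/f_0(e_0)$, $j\ne0$. Dawid's criterion is that all of them are less than one.

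Fix $\rho,\delta\in(0,1)$ and $b>0$, and put $U=\{\phi:\phi_0\ge1-\delta\}$. Our standing condition is

$$\theta_jf_j(\phi)\le\rho f_0(\phi)\quad\text{and}\quad f_j(\phi)\le bf_0(\phi)\qquad\text{for all }\phi\in U,\ j\ne0.\tag{2}$$

Equivalently, $f_j\le c_jf_0$ on $U$, where $c_j=\min\{b,\rho/\theta_j\}$ and $\rho/0=\infty$. Every continuous fitness function satisfying Dawid's criterion satisfies (2) for some $\rho,b,\delta$. We allow $b>1$, so $e_0$ need not be an economic equilibrium.

Let $\tau=\min\{t:\Phi^t\notin U\}$. Unless stated otherwise the chain starts at $e_0$, and we call $\mathbb E\tau$ the *lifetime* of $e_0$. For $\gamma\ge0$ we write

$$L_\gamma=\max\{nl^{-\gamma},\,n^{1/(1+\gamma)}\}.$$

For $\mu\le1/2$ we have $\Pr(X=0\mid Z)\le(1-\mu)^l$. Hence in this range the expected dynamics can stay in $U$ only if $\mu l\le-\log(1-\delta)$. Moreover, if $0<\mu l\le1$, each offspring differs from $0$ with probability at least $\mu l/2$. The chain leaves $U$ when all $n$ offspring do so, which gives

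$$\mathbb E\tau\le\left(\frac{2}{\mu l}\right)^n\tag{3}$$

for every fitness function and every mask crossover.

## 3. Basins and lifetimes of the homogeneous states

For a function $w$ on strings with $w_0=0$, put $(Tw)_j=\mathbb E[w_{j\cap A}+w_{j\setminus A}]$. We call $w$ a *weight of order* $\gamma\ge0$, with constants $C_0\ge1$ and $\rho_1\in(0,1)$, if

$$|j|^\gamma\le w_j\le C_0|j|^\gamma\quad\text{and}\quad c_j(Tw)_j\le\rho_1w_j\qquad\text{for all }j\ne0.\tag{4}$$

This condition involves only matings with the string $0$. Proposition 1 shows that it controls the full nonlinear stochastic system.

**Proposition 1.** Assume (2), and let $w$ be a weight of order $\gamma$. There are positive constants $a,\kappa,C$ and $\lambda<1$, depending only on $\gamma,C_0,\rho_1,b,\delta$, such that the following holds for all $n$, $l$, and $\mu\le a/l$.

(a) If $1-\phi^0_0\le\kappa l^{-\gamma}$, the expected dynamics stays in $U$, and
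$$1-\phi^t_0\le C\left(\lambda^tl^\gamma(1-\phi^0_0)+\mu l\right).$$

(b) For every $t\geq 0$, the Markov chain satisfies $\Pr(\tau\le t)\le Ct\,e^{-\kappa L_\gamma}$. In particular, $\mathbb E\tau\ge e^{\kappa L_\gamma}/(4C)$.

*Proof.* Put $D=2^\gamma C_0$ and $D_1=4b^2D$, and fix $\rho_1<\rho_2<\rho_3<\rho_4<1$. Choose positive constants in the following order:

- $\varepsilon\le\min\{\delta,1/2\}$ with $\rho_1/(1-\varepsilon)+D_1\varepsilon\le\rho_2$;
- $R\ge1$ with $\beta:=\rho_2+D_1/R<\rho_3$;
- $K$ with $\exp(2RD/(\beta K))\le1/\rho_4$;
- $a$ with $Da\le1$, $\ \beta e^{Da}\le\rho_3$, $\ 2Da\le(\rho_4-\rho_3)\varepsilon$, and $Ka\le1/e$.

For $B\subset[l]$ let $q_B(\phi)=\sum_{j\supset B}w_j\phi_j$, and let $V=q_\emptyset$. Note that $V(\phi)\ge1-\phi_0$.

*Step 1: a single offspring.* Suppose $V(\phi)\le\varepsilon$. Then $\phi\in U$, and for $j\ne0$
$$y_j\le \frac{c_j\phi_j}{1-\varepsilon}\le2b\phi_j.$$

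We estimate $\mathbb E[w_Z1_{B\subset Z}]$. Matings with exactly one nonzero parent contribute at most
$$\sum_{j\supset B}y_j(Tw)_j\le\frac{\rho_1}{1-\varepsilon}\,q_B .$$
If both parents are nonzero, then $w_Z\le C_0(|I|+|J|)^\gamma\le Dw_Iw_J$. Also, $B\subset Z$ requires $B\cap A\subset I$ and $B\setminus A\subset J$. These matings therefore contribute at most $D_1\mathbb E[q_{B\cap A}\,q_{B\setminus A}]$. When $A$ does not split $B$, the product equals $q_BV\le\varepsilon q_B$. Hence

$$\mathbb E[w_Z1_{B\subset Z}]\le\rho_2q_B+D_1\mathbb E\big[1_{A\text{ splits }B}\;q_{B\cap A}\,q_{B\setminus A}\big].\tag{5}$$

For $B\ne\emptyset$ denote the right side by $Q_B$. For $B=\emptyset$, (5) says $\mathbb Ew_Z\le\rho_2V$, and we set $Q_\emptyset=2\ge1+\mathbb Ew_Z$.

Since $|X|\le2^{|N|}\max\{|Z|,1\}$, and $X=Z$ when $N=\emptyset$, we have
$$w_X\le D^{|N|}\big(w_Z+1_{Z=0,\,N\ne\emptyset}\big).$$
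Furthermore $\mathbb ED^{|N|}\le e^{Da}$ and $\mathbb E[D^{|N|}1_{N\ne\emptyset}]\le e^{D\mu l}-1\le2D\mu l$. Thus

$$\mathbb Ew_X\le\rho_3V+2D\mu l\le\rho_4\varepsilon.\tag{6}$$

As $V(\phi^0)\le C_0l^\gamma(1-\phi_0^0)$, iterating (6) proves (a) with $\lambda=\rho_3$ and any $\kappa\le\varepsilon/C_0$.

Now let $B\neq\emptyset$. If $B\subset X$ and $N\cap B=S$, then $B\setminus S\subset Z$. Since $\mathbb E[D^{|N|}1_{N\cap B=S}]\le(D\mu)^{|S|}e^{Da}$, we obtain

$$u_B(\phi):=\mathbb E[w_X1_{B\subset X}]\le e^{Da}\sum_{S\subset B}(D\mu)^{|S|}Q_{B\setminus S}.\tag{7}$$

*Step 2: moments of the population.* Put
$$M=\min\{l,\lfloor n^{1/(1+\gamma)}\rfloor\},\qquad W=C_0M^\gamma,\qquad r=\left\lfloor\frac{(\rho_4-\rho_3)M}{C_0R}\right\rfloor.$$
Then $r\le M$ and $rW/n\le(\rho_4-\rho_3)/R$. Let $\sigma$ be the first time at which $V(\Phi^t)>\varepsilon$ or the population contains a string $j$ with $|j|>M$. Clearly $\sigma\le\tau$.

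We claim that for any $p\ge0$ disjoint nonempty sets $B_1,\dots,B_p$ of total size $s\le r$,

$$\mathbb E\Big[1_{\sigma>t}\prod_{i=1}^pq_{B_i}(\Phi^t)\Big]\le s!\,(K\mu)^sR^{-p}.\tag{8}$$

This is clear if $p=0$ or $t=0$. Assume it at time $t$ for all such families. We first show that

$$\mathbb E\Big[1_{\sigma>t}\prod_{i=1}^pu_{B_i}(\Phi^t)\Big]\le\frac{s!\,(K\mu)^s}{\rho_4}\left(\frac{\rho_3}{R}\right)^p.\tag{9}$$

By (7), on $\{\sigma>t\}$ the product in (9) is at most
$$e^{Dap}\sum_{S\subset B_1\cup\dots\cup B_p}(D\mu)^{|S|}\prod_{i=1}^pQ_{B_i\setminus S}.$$
Fix $S$ of size $s'$, and let $z\le s'$ be the number of indices $i$ with $B_i\subset S$. Expand the other $p-z$ factors according to (5), using an independent mask for each. Every resulting term is a product of $q$'s over disjoint nonempty sets of total size $s-s'$, so (8) applies to it. Each expanded factor supplies either one set with coefficient $\rho_2$, or two sets with total coefficient at most $D_1$. Since $\rho_2/R+D_1/R^2=\beta/R$,
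$$\begin{aligned}\mathbb E\Big[1_{\sigma>t}\prod_iQ_{B_i\setminus S}\Big]&\le(s-s')!\,(K\mu)^{s-s'}\,2^z\left(\frac\beta R\right)^{p-z}\\&\le(s-s')!\,(K\mu)^{s-s'}\left(\frac\beta R\right)^p\left(\frac{2R}\beta\right)^{s'}.\end{aligned}$$
There are $\binom s{s'}$ choices of $S$. The left side of (9) is therefore at most
$$s!\,(K\mu)^s\left(\frac{\beta e^{Da}}R\right)^p\sum_{s'\ge0}\frac1{s'!}\left(\frac{2RD}{\beta K}\right)^{s'},$$
and (9) follows from the choice of $K$ and $a$.

Let $X_1,\dots,X_n$ be the strings of generation $t+1$, and let $p\ge1$. Then
$$\prod_{i=1}^pq_{B_i}(\Phi^{t+1})=n^{-p}\sum_{o_1,\dots,o_p=1}^n\ \prod_{i=1}^pw_{X_{o_i}}1_{B_i\subset X_{o_i}}.$$
The coincidences among $o_1,\dots,o_p$ define a partition $\mathcal P$ of $\{1,\dots,p\}$, and at most $n^{|\mathcal P|}$ tuples give the same partition. For a class $P\in\mathcal P$ put $B_P=\bigcup_{i\in P}B_i$.

On $\{\sigma>t+1\}$ all weights in the new population are at most $W$. We use this bound for all but one weight in each class, and then replace $1_{\sigma>t+1}$ by $1_{\sigma>t}$. Distinct offspring are independent given the past. So the left side of (8) at time $t+1$ is at most
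$$\sum_{\mathcal P}\left(\frac Wn\right)^{p-|\mathcal P|}\mathbb E\Big[1_{\sigma>t}\prod_{P\in\mathcal P}u_{B_P}(\Phi^t)\Big]\le\frac{s!\,(K\mu)^s}{\rho_4}\sum_{\mathcal P}\left(\frac Wn\right)^{p-|\mathcal P|}\left(\frac{\rho_3}R\right)^{|\mathcal P|}.$$
Build a partition one element at a time. Each element either opens a new class or joins one of fewer than $p\le r$ existing classes. The last sum is thus at most $(\rho_3/R+rW/n)^p\le(\rho_4/R)^p$. As $\rho_4^{p-1}\le1$, this proves (8) at time $t+1$. Hence (8) and (9) hold for all $t$.

*Step 3: the exit time.* If $\sigma=t+1$, then $\sigma>t$ and one of two events occurs.

The first event is that $\sum_ow_{X_o}1_{|X_o|\le M}>n\varepsilon$. Given the past, the summands are independent, lie in $[0,W]$, and have mean at most $\rho_4\varepsilon$ by (6). The Chernoff bound gives probability at most
$$\exp\big(-\varepsilon(\rho_4-1-\log\rho_4)\,n/W\big).$$
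Here $\rho_4-1-\log\rho_4>0$ and $n/W\ge L_\gamma/C_0$.

The second event is that $|X_o|>M$ for some $o$. This requires $M<l$, in which case $L_\gamma=n^{1/(1+\gamma)}\le2M$. Such an offspring contains a set of size $r$ and has weight at least one. By (9) with $p=1$, this event occurs together with $\sigma>t$ with probability at most
$$n\binom lr r!\,(K\mu)^r\le n(Ka)^r\le L_\gamma^{1+\gamma}e^{-r}.$$
The bound is trivially true if $r=0$. Since $r+1$ is at least a constant times $L_\gamma$, the polynomial factor can be absorbed into the exponential.

Altogether $\Pr(\sigma=t+1)\le Ce^{-\kappa L_\gamma}$ for suitable $C$ and $\kappa$. Summing over $t$ proves the first claim in (b). The second follows by taking $t=\lfloor e^{\kappa L_\gamma}/(2C)\rfloor$. ■

It remains to find weights for the different crossover operators. We begin with one point crossover.

**Proposition 2.** Assume (2) and one point crossover. Then the conclusions of Proposition 1 hold with $\gamma=0$ and constants depending only on $\rho,b,\delta$. In particular, if $\mu l$ is a fixed number in $(0,a]$, then $\log\mathbb E\tau=\Theta(n)$ as $n\to\infty$, uniformly in $l$.

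*Proof.* Let $\alpha=4b/(1-\rho)$ and $w_j=\exp(\alpha d(j)/(l-1))$ for $j\ne0$. Exactly $d(j)$ cuts split $j$. The $s$th of them leaves two fragments whose values of $d$ are at most $s-1$ and $d(j)-s$. Comparing a sum with an integral gives
$$(Tw)_j\le\theta_jw_j+\frac{2}{l-1}\sum_{s=0}^{d(j)-1}e^{\alpha s/(l-1)}\le\left(\theta_j+\frac2\alpha\right)w_j.$$
So (4) holds with $C_0=e^\alpha$ and $\rho_1=\rho+2b/\alpha=(1+\rho)/2$. The upper bound on the lifetime is (3). ■

For uniform crossover we have $\theta_j>1-\chi$. If $b(1-\chi)>\rho$, we can lower $b$ to $\rho/(1-\chi)$ without changing condition (2). For this operator we therefore always assume

$$b(1-\chi)\le\rho.\tag{10}$$

We define

$$h(\gamma)=1-\chi+\chi2^{1-\gamma},\qquad\gamma^*=\max\left\{0,\ \log_2\frac{2b\chi}{1-b(1-\chi)}\right\}.\tag{11}$$

Then $bh(\gamma)<1$ for $\gamma>\gamma^*$, and $bh(\gamma)>1$ for $0\le\gamma<\gamma^*$.

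**Proposition 3.** Assume (2), (10), and uniform crossover. Then the conclusions of Proposition 1 hold for every $\gamma>\gamma^*$, with constants depending only on $\gamma,\chi,\rho,b,\delta$.

*Proof.* We use functions of $m=|j|$ and index them by $m$. Let $g_m=m^\gamma$. The law of large numbers gives
$$\frac{(Tg)_m}{g_m}=1-\chi+2\chi\,\mathbb E\left[\left(\frac{\mathrm{Bin}(m,1/2)}m\right)^\gamma\right]\longrightarrow h(\gamma).$$
Choose $\rho_1$ with $\max\{\rho,bh(\gamma)\}<\rho_1<1$. Choose $m_0\ge 1$ such that $b(Tg)_m\le\rho_1g_m$ for $m\ge m_0$, and $\eta\in(0,1)$ with $\rho+2b\eta\le\rho_1$. Put
$$\hat w_0=0,\qquad \hat w_m=\eta^{m_0-m}\ \ (1\le m<m_0),\qquad\hat w_m=g_m\ \ (m\ge m_0).$$

Since $\hat w\le g$, we have $c_m(T\hat w)_m\le\rho_1\hat w_m$ for $m\ge m_0$. For $1\le m<m_0$, each proper fragment has weight at most $\eta\hat w_m$, so
$$c_m(T\hat w)_m\le c_m(\theta_m+2\eta)\hat w_m\le\rho_1\hat w_m.$$
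Thus $w=C_0\hat w$ satisfies (4) with $C_0=m_0^\gamma\eta^{-m_0}$. ■

The exponent has a simple interpretation. Uniform crossover with the string $0$ turns a distant string into two strings at about half the distance. The number of deviating strings can therefore grow for about $\log l$ generations, although every eigenvalue is less than one. The exponent $\gamma^*$ measures this transient growth.

In an economic system, $e_0$ is a strict equilibrium if $f_j(e_0)<f_0(e_0)$ for all $j\ne0$. For continuous payoffs this implies the hypothesis of the next proposition for some $b$ and $\delta$.

**Proposition 4.** Suppose that $f_j\le bf_0$ on $U$ for all $j\ne0$, where $b<1$. For every mask crossover, the conclusions of Proposition 1 hold with $\gamma=1$ and constants depending only on $b$ and $\delta$. In particular, for all $l$ and $\mu\le a/l$,
$$\Pr(\tau\le t)\le Ct\,e^{-\kappa\sqrt n}.$$

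*Proof.* Condition (2) holds with $\rho=b$. The function $w_j=|j|$ satisfies $Tw=w$, so (4) holds with $C_0=1$ and $\rho_1=b$. ■

## 4. Sharpness of the exponents

We now show that no exponent below $\gamma^*$ is possible in Proposition 3, whatever the size of $U$.

**Proposition 5.** Consider uniform crossover, assume (10), and let $0<\gamma<\gamma^*$. There are positive constants $a',C',n_0$ and a state independent fitness function satisfying (2), with the following properties. The fitness is a function of $|j|$ alone, and neither it nor the constants depend on $l$, $n$, or $\mu$.

(a) Let $\mu=0$ and $x=C'l^{-\gamma}\le\delta$. The expected dynamics started at $(1-x)e_0+xe_{[l]}$ leaves $U$. After a smooth change of $f$ outside $U$, which may depend on $l$, this orbit does not converge to $e_0$.

(b) If $n\ge n_0$ and $1/n\le\mu l\le a'$, then $\mathbb E\tau\le\exp(C'L_\gamma\log n)$.

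*Proof.* Write $h=h(\gamma)$, $\bar b=\max\{1,b\}$, and $G_0=((1-\delta)/\bar b)^2$. Choose $b'<b$ and $\xi\in(0,1/2)$ such that
$$\nu:=\frac{(1-\xi)^2}{1+\xi}\,b'h>1.$$
Next choose positive $\eta\le\min\{b',\rho\}$ and $a'\le\xi$, and integers $m_0,n_0\ge2$, such that $b'\theta_j\le\rho$ for $|j|\ge m_0$ and
$$\frac{2\eta}{1-\delta}+2^{-m_0}+a'+\frac1{n_0}\le\xi G_0.$$
This is possible by (1), because $b'(1-\chi)<\rho$. The fitness function
$$f_0=1,\qquad f_j=\eta\ \ (0<|j|<m_0),\qquad f_j=b'\ \ (|j|\ge m_0)$$
then satisfies (2).

*Step 1: an expanding ratio.* Let $\phi\in U$ and $\mu l\le a'$. Put $p_0=\Pr(X=0)$ and $G=(1-\chi)y_0+\chi y_0^2$. Then $G\ge y_0^2\ge G_0$.

The number $G$ is the probability that the string $0$ is copied without crossover or crossed with itself. Every other way of obtaining $X=0$ requires one of the following:

- a mutation, which has probability at most $a'$;
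- a parent with $0<|j|<m_0$, which has probability at most $2\eta/(1-\delta)$;
- a crossover in which a parent with $|j|\ge m_0$ passes on none of its elements, which has probability at most $2^{-m_0}$ jointly with $Z=0$.

Consequently

$$p_0+1/n_0\le(1+\xi)G.\tag{12}$$

Fix $B\subset[l]$, and put $g(j)=|j\cap B|^\gamma$ and $v(\phi)=\sum_jg(j)\phi_j$. Suppose that the parents have $s$ and $s'$ elements in $B$ and that crossover occurs. Then $|Z\cap B|$ has mean $(s+s')/2$ and variance at most $(s+s')/4$. By Chebyshev's inequality there is a constant $C_1=C_1(\gamma,\xi)$ such that the conditional expectation of $g(Z)$ is at least
$$(1-\xi)\left(\frac{s+s'}2\right)^\gamma-C_1.$$

Let $\omega=\min\{1,2^{1-\gamma}\}$. We have $((s+s')/2)^\gamma\ge\omega(s^\gamma+s'^\gamma)/2$, by concavity for $\gamma\le1$ and by superadditivity for $\gamma\ge1$. If one parent is $0$, we may replace $\omega$ by $2^{1-\gamma}$. Averaging over the parents gives
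$$\mathbb Eg(Z)\ge(1-\xi)\big[h-\chi(1-y_0)(2^{1-\gamma}-\omega)\big]v(y)-C_1.$$

Now $2^{1-\gamma}-\omega\le h$: the left side vanishes for $\gamma\ge1$, and for $\gamma<1$ it is less than $1\le h$. So the bracket is at least $h(1-\chi+\chi y_0)=hG/y_0$. The mean fitness equals $\phi_0/y_0$, which gives
$$v(y)\ge b'\,\frac{y_0}{\phi_0}\,\big(v(\phi)-m_0^\gamma\big).$$
Finally, $\mathbb Eg(X)\ge\Pr(N=\emptyset)\,\mathbb Eg(Z)\ge(1-\xi)\mathbb Eg(Z)$. Combining these estimates with (12), we obtain

$$\frac{\mathbb Eg(X)}{p_0+1/n_0}\ge\nu\,\frac{v(\phi)}{\phi_0}-C_2,\qquad C_2=\frac{\nu m_0^\gamma}{1-\delta}+\frac{C_1}{G_0}.\tag{13}$$

Put $Y^*=C_2/(\nu-1)\ge1$. We take $C'\ge2Y^*$.

*Step 2: proof of (a).* Take $B=[l]$ and $Y_t=v(\phi^t)/\phi^t_0$. Then $Y_0\ge xl^\gamma\ge2Y^*$. By (13), $Y_{t+1}-Y^*\ge\nu(Y_t-Y^*)$ as long as $\phi^t\in U$. Since $v(\phi)/\phi_0$ is bounded on $U$, the orbit leaves $U$.

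Let $\psi$ be its first point outside $U$, and note that $\psi_{[l]}>0$. Multiply $f_{[l]}$ by $1+\Gamma\zeta(\phi_0)$, where $\zeta$ is smooth, positive on $[0,1-\delta)$, and zero on $[1-\delta,1]$. This changes neither (2) nor the orbit up to $\psi$.

The compact set $O=\{\phi:\phi_{[l]}\ge(1+\delta)/2\}$ is disjoint from $U$. As $\Gamma\to\infty$, we have $y_{[l]}\to1$ uniformly on $O\cup\{\psi\}$. The frequency of $[l]$ in the next generation is at least $y_{[l]}^2$. For large $\Gamma$ the orbit therefore enters $O$ and stays there.

*Step 3: proof of (b).* Let
$$m=\min\{l,\lfloor n^{1/(1+\gamma)}\rfloor\},\qquad n_1=\lceil4Y^*n(2/m)^\gamma\rceil.$$
Then $m\le L_\gamma$ and $nm^{-\gamma}\le2^\gamma L_\gamma$, so $n_1=O(L_\gamma)$. If $n_1>n$, then $n=O(L_\gamma)$ and the claim follows from (3). Assume $n_1\le n$. We describe a way of leaving $U$ from an arbitrary population in $U$; an earlier exit only helps.

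In the first generation, let the first offspring have parents $0,0$ and exactly $m$ mutations. This has probability at least
$$G_0\binom lm\mu^m(1-\mu)^l\ge\frac{G_0}2\left(\frac{\mu l}m\right)^m\ge\frac{G_0}2\,n^{-2m}.$$
Let $B$ be this string, and use it to define $g$ and $v$.

In the second generation, let each of the first $n_1$ offspring satisfy $I=B$, $|B\cap A|\ge m/2$, and $N=\emptyset$. This has conditional probability at least $(\eta/(4\bar bn))^{n_1}$. The resulting population has $v\ge(n_1/n)(m/2)^\gamma\ge4Y^*$.

Restart time at this population, and put $Y_t=v(\Phi^t)/(\Phi^t_0+1/n)$. Then $Y_0\ge2Y^*$, and $Y_t\le nm^\gamma\le n^2$ for all $t$. We can write
$$Y_{t+1}=\sum_{o=1}^n\frac{g(X_o)}{1+\#\{o'\ne o:X_{o'}=0\}},$$
because $g(X_o)>0$ implies $X_o\ne0$. In each term the numerator and denominator are conditionally independent. For $\Phi^t\in U$, Jensen's inequality and (13) give
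$$\mathbb E[Y_{t+1}\mid\Phi^t]\ge\frac{n\,\mathbb Eg(X)}{1+(n-1)p_0}\ge\nu Y_t-C_2.$$
Thus $\nu^{-(t\wedge\tau)}(Y_{t\wedge\tau}-Y^*)$ is a submartingale with initial value at least one. It follows that
$$1\le n^2\big(\Pr(\tau\le t)+\nu^{-t}\big).$$
For $t_1=\lceil\log(2n^2)/\log\nu\rceil$ we get $\Pr(\tau\le t_1)\ge1/(2n^2)$.

Multiplying the three probabilities shows that, from any population in $U$, the chain leaves $U$ within $t_1+2=O(\log n)$ generations with probability at least $\exp(-O(L_\gamma\log n))$. The Markov property now gives (b), after enlarging $C'$. ■

Propositions 3 and 5 determine the worst case. Let $\mathrm{Rad}(l)$ be the supremum of all $x\in[0,1]$ with the following property: for every $f$ satisfying (2) and $\mu=0$, every orbit with $1-\phi^0_0\le x$ converges to $e_0$. Let $\mathrm{Life}(n,l,\mu)$ be the infimum of $\mathbb E\tau$ over all $f$ satisfying (2).

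**Proposition 6.** Consider uniform crossover with fixed $\chi,\rho,b,\delta$ satisfying (10). Then
$$\mathrm{Rad}(l)=l^{-\gamma^*+o(1)}\qquad(l\to\infty).$$
If $n\to\infty$, and $l\ge2$ and $\mu$ vary with $n$ in any way such that $1/n\le\mu l$ and $\mu l\to0$, then
$$\log\mathrm{Life}(n,l,\mu)=n^{o(1)}\max\{nl^{-\gamma^*},\,n^{1/(1+\gamma^*)}\}.$$

*Proof.* Put $s=\min\{1,\log l/\log n\}$. Then
$$\frac{\log L_\gamma}{\log n}=1-\min\left\{\gamma s,\frac\gamma{1+\gamma}\right\},$$
which is Lipschitz in $\gamma$ with constant one, uniformly in $l$ and $n$. The lower bounds follow from Proposition 3 by letting $\gamma$ decrease to $\gamma^*$. If $\gamma^*>0$, the upper bounds follow from Proposition 5 by letting $\gamma$ increase to $\gamma^*$. If $\gamma^*=0$, they follow from $\mathrm{Rad}(l)\le1$ and (3). ■

For example, take $\chi=1$ and $\rho=b=3/4$, so that every deviation costs at least a quarter of the payoff. Then $\gamma^*=\log_2(3/2)$. The worst case radius is $l^{-0.58\ldots+o(1)}$. For $l\ge n$ and $\mu$ as in Proposition 6, the worst case lifetime is $\exp(n^{0.63\ldots+o(1)})$.

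Since the example in Proposition 5 is state independent, we also obtain a result on static optimization.

**Corollary 1.** Fix $\delta\in(0,1)$.

(a) If a static problem has an optimum $k$ with $f_j\le bf_k$ for all $j\ne k$, where $b<1$, then $e_k$ has lifetime $\exp(\Omega(\sqrt n))$ for every mask crossover, every $l$, and $\mu\le a/l$. The constants depend only on $b$ and $\delta$.

(b) For every $\epsilon>0$ there are $b<1$ and such problems with $l=n$ for which uniform crossover gives a lifetime of at most $\exp(n^{1/2+\epsilon})$. This holds for every sufficiently small fixed $\mu l>0$ and all large $n$.

*Proof.* Part (a) is a special case of Proposition 4. For (b), take $\chi=1$ and $\rho=b>1/2$, so that $\gamma^*=1+\log_2b$. For $b$ close to one there is $\gamma\in(0,\gamma^*)$ with $1/(1+\gamma)<1/2+\epsilon$. Apply Proposition 5(b). ■

## 5. Conclusion

When Dawid's criterion holds with a margin and fitness ratios are bounded, it implies stability of the finite population GA on strings of any length, with mutation probabilities of order $1/l$. The strength of this stability depends on the crossover operator in a way that the leading eigenvalue does not show. One point crossover gives a basin of fixed size and an exponential lifetime. Under uniform crossover, when $b(1+\chi)>1$, the fragments of a few distant strings can multiply enough to make the basin polynomially small and the lifetime stretched exponential.

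We have not determined the factors $l^{o(1)}$ and $n^{o(1)}$ in Proposition 6, or the exact lifetime exponent when $\mu l$ is a fixed positive number. Our results also do not identify the limit distribution of the chain, which depends on the time needed to enter a basin as well as the time needed to leave it.
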